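# Learning When the Noise Can See the Other Examples

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper concerns learning from a sample whose labels are corrupted by an adversary. When deciding whether to corrupt an example, the adversary may look at other examples, but never at that one.

In the classification noise model of Angluin and Laird [1], labels are flipped independently at a fixed rate. Kearns [16] showed that every statistical query algorithm can be made to tolerate such noise. He also introduced a *variable noise rate* model, in which an adversary assigns a separate rate to each example, and proved it equivalent to the fixed-rate model. His adversary must commit to all the rates in advance, so that the chance of corrupting an example does not depend on its input.

Commitment in advance is much more than this purpose requires. An annotator who grows careless after a run of difficult cases violates it, although the carelessness is unrelated to the next case. So suppose we ask only that each decision be *blind* to its own input. Are the resulting errors still noise, in the sense that enough data gives arbitrarily high accuracy and confidence?

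The answer depends on which decisions see which inputs. We record this in a directed graph on the $m$ examples (Section 2). Our main finding is that there is exactly one obstruction: large groups of examples that all see one another, which we call *cliques*.

In Section 3 we show that the obstruction is real. If every decision sees all inputs but its own, then no sample size suffices to learn even a class of two concepts, at any positive noise rate.

In Section 4 we prove that for statistical query algorithms, the price of any graph is only a factor of its clique number $\omega$. Every efficient statistical query algorithm can be simulated with confidence $1-\delta$ from $\omega/\delta$ times polynomially many examples, without knowledge of the graph. For instance, the average decision may see half the sample, provided no two examples see each other. Section 5 shows that the factor $\omega/\delta$ is necessary for every algorithm, so the usual logarithmic dependence on $1/\delta$ is lost.

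Section 6 treats arbitrary noise-tolerant algorithms and finds the tolerable noise rate for every sequence of graphs. The familiar barrier of $1/2$ becomes $(1-\kappa)/2$, where $\kappa$ is the limiting fraction of the sample that boundedly many cliques can cover. We also extend Kearns's equivalence, with polynomial overhead, to adversaries that see the whole past and a bounded stretch of the future.

In Section 7 we prove the same equivalence for adversaries that see almost everything. It suffices that the hidden pairs form a good expander. To protect an algorithm that uses $t$ examples, only $poly(t/\delta)$ inputs need be hidden from each decision, however large the sample is. For general graphs, our reduction for arbitrary algorithms has overhead exponential in $t$. We do not know whether this is necessary.

We know of no earlier study of this question. Kearns's theorem corresponds to the graph with no edges. At the other extreme is nasty classification noise [9], where the adversary sees every input and the achievable error is of the order of the noise rate (see Blanc [3]). Blanc, Lange, Malik and Tan [4] and Blanc and Valiant [5] reduce adversaries that see the sample to adversaries that corrupt the distribution beforehand, and we borrow their device of subsampling. In their results the corruption may still depend on the input, so the error floor remains. Our results determine when that dependence disappears.

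The standard tools for dependent sums do not reach these results. Bounds based on dependency graphs [15] join any two terms that share an input, and are vacuous for a tournament. Martingale arguments, as in progressive validation [7], need acyclic subgraphs, which in a random tournament have only logarithmic size.

## 2 The Blind Noise Model

Let $\mathcal F$ be a class of $\{-1,1\}$-valued concepts over $X$. For a target $f\in\mathcal F$ and a distribution $\mathcal D$ over $X$, let $error(h)=\Pr_{x\sim\mathcal D}[h(x)\ne f(x)]$. The inputs $x_1,\dots,x_m$ are always drawn independently from $\mathcal D$. We make the usual measurability assumptions.

**Definition 1** *(Blind Adversary)* A *sight graph* $G$ is a directed graph on $\{1,\dots,m\}$ without loops. We say that $i$ *sees* its out-neighbors, and denote their set by $N(i)$. An *adversary for $G$* consists of a random seed, independent of the inputs, and signs $s_1,\dots,s_m\in\{-1,1\}$, where $s_i$ is a function of the seed and of $(x_j)_{j\in N(i)}$. The learner receives the pairs $\langle x_i,s_if(x_i)\rangle$. We write $\nu$ for the fraction of indices with $s_i=-1$.

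The adversary may be chosen with knowledge of $f$, $\mathcal D$ and the learning algorithm, but does not see the algorithm's coins.

**Definition 2** *(Learning with Blind Noise)* Let $\eta<1/2$. An algorithm *$(\epsilon,\delta)$-learns $\mathcal F$ under $G$ at rate $\eta$* if for every $f\in\mathcal F$, every $\mathcal D$ and every adversary for $G$, its hypothesis $h$ satisfies
$$\Pr[error(h)>\epsilon\ \text{ and }\ \nu\le\eta]\le\delta .$$

Throughout, $\rho=1-2\eta$. A *clique* is a set of indices every two of which see each other, and $\omega=\omega(G)\ge1$ is the largest size of a clique.

**Remark 1: Variable Rates.** The seed may contain a coin for each example, so the adversary can choose a rate $\eta_i$ from what $i$ sees and then flip the label with probability $\eta_i$. The variable noise rate model is thus an adversary for the edgeless graph. By Hoeffding's inequality, $\nu$ is then unlikely to exceed the average rate by much.

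**Remark 2: Overspending.** The learner is excused when $\nu>\eta$, because decisions with different views cannot always enforce a common budget. Our lower bounds do not exploit this convention: their adversaries overspend with exponentially small probability.

Finally, we recall the statistical query model [16]. A query is a function $\chi:X\times\{-1,1\}\to\{0,1\}$ together with an allowed approximation error $\alpha$. It is answered by any number within $\alpha$ of $\mathbf E[\chi(x,f(x))]$. Queries may be chosen adaptively.

## 3 Blindness Is Not Enough

Call $\mathcal F$ *nontrivial* if there are $f,g\in\mathcal F$ and $a,b\in X$ with $f(a)=g(a)$ and $f(b)\ne g(b)$. We show that a clique can give all its copies of $b$ the same sign, although no decision knows whether its own input is $b$. The construction adapts the modular-sum strategy from hat guessing games [11].

**Theorem 1** *Let $\mathcal F$ be nontrivial, and suppose that $K$ cliques of $G$ cover a fraction $c$ of the indices. Let $\zeta>0$ satisfy $(1-c)/2+3\zeta\le\eta<1/2$. If an algorithm $(\epsilon,\delta)$-learns $\mathcal F$ under $G$ at rate $\eta$, with $\epsilon<\zeta$, then*
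$$\delta\ge \zeta^K/2-e^{-2\zeta^2m}.$$

**Proof:** Let $\mathcal D$ give weight $\zeta$ to $b$ and $1-\zeta$ to $a$. Every hypothesis then has error at least $\zeta$ against one of $f$ and $g$.

Shrink the cliques so that they are disjoint. The seed contains independent uniform elements of $\mathbb R/\mathbb Z$: one element $u_C$ for each clique $C$, and one element $u_i$ for each index $i$. Uncovered indices get independent fair signs. For $i\in C$, set $s_i=-1$ exactly when
$$u_C+\sum_{j\in C\setminus\{i\}:\ x_j=a}u_j\ \in\ [0,\zeta). \tag{1}$$
This rule does not use $x_i$.

Put $\theta_C=u_C+\sum_{j\in C:\,x_j=a}u_j$. Given the inputs, the $\theta_C$ and the $u_i$ are independent and uniform. The sum in (1) equals $\theta_C$ if $x_i=b$, and $\theta_C-u_i$ if $x_i=a$. Thus the copies of $b$ in each clique share a single sign, and each covered copy of $a$ has its own sign. All these signs are independent and equal $-1$ with probability $\zeta$.

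With target $f$, condition on all $K$ shared signs being $-1$. With target $g$, condition on all of them being $1$. Both events have probability at least $\zeta^K$, and the two conditional distributions of the sample are identical. For one of the two targets, therefore, the error is at least $\zeta$ with probability at least $\zeta^K/2$.

It remains to bound $\nu$. Count index $i$ if it is flipped or is a covered copy of $b$. These $m$ events are independent, and their average probability is at most $(1-c)/2+2\zeta$. Hoeffding's inequality gives $\Pr[\nu>\eta]\le e^{-2\zeta^2m}$. $\square$(Theorem 1)

For the complete graph we may take $K=c=1$. The error is then at least $\eta/3$ with probability $\eta/6-o(1)$, regardless of the sample size. Yet each sign, taken alone, is independent of the entire input sequence.

## 4 Simulating Statistical Queries Under Blind Noise

The following inequality explains why cliques are the only obstruction. For acyclic graphs it reduces to the orthogonality of martingale differences.

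**Lemma 2** *Let $x_1,\dots,x_m$ be independent. For each $i$, let $Y_i$ be a square-integrable function of $x_i$ and $(x_j)_{j\in N(i)}$ whose mean over $x_i$ is zero for every setting of the other inputs. Then*
$$\mathbf E\Big[\Big(\sum_iY_i\Big)^2\Big]\le\omega(G)\sum_i\mathbf E[Y_i^2].$$

**Proof:** Let $E_j$ be the operator that averages over $x_j$. We use the Hoeffding decomposition [13]: any square-integrable $Y$ equals $\sum_SY^S$, where
$$Y^S=\prod_{j\in S}(I-E_j)\prod_{j\notin S}E_j\,Y ,$$
and components belonging to different sets $S$ are orthogonal.

Since $E_iY_i=0$, the component $Y_i^S$ vanishes unless $i\in S$. It also vanishes if $S$ contains an index on which $Y_i$ does not depend. Hence $Y_i^S\ne0$ only if $i$ lies in
$$K_S=\{i\in S:\ S\subseteq N(i)\cup\{i\}\}.$$
Any two members of $K_S$ lie in $S$, and so see each other. Thus $|K_S|\le\omega$, and by Cauchy–Schwarz,
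$$\mathbf E\Big[\Big(\sum_iY_i\Big)^2\Big]=\sum_S\mathbf E\Big[\Big(\sum_{i\in K_S}Y_i^S\Big)^2\Big]\le\omega\sum_S\sum_i\mathbf E[(Y_i^S)^2]=\omega\sum_i\mathbf E[Y_i^2].$$
$\square$(Lemma 2)

The constant is the best possible for every $G$. To see this, take uniform inputs in $\{-1,1\}$ and a largest clique $C$. Let $Y_i=\prod_{j\in C}x_j$ for $i\in C$, and $Y_i=0$ otherwise.

Lemma 2 lets us answer a query that is fixed in advance. Adaptive queries need more care. We have no exponential tail bound with which to cover a large query space. Nor can we simply use a new batch for each query, since the signs in one batch may depend on the inputs of the next. We instead perturb the answers, as in adaptive data analysis [12], and compare the resulting run with an ideal one.

**Theorem 3** *Suppose $L$ learns $\mathcal F$ to error $\epsilon$ from at most $q$ statistical queries, each with allowed approximation error at least $\alpha$. There is an algorithm that, without being given $G$, $(2\epsilon,\delta)$-learns $\mathcal F$ under $G$ at rate $\eta$ whenever*
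$$m\ \ge\ \frac{\omega(G)}{\delta}\cdot poly\Big(q,\frac1\alpha,\frac1\epsilon,\frac1{1-2\eta},\log\frac1\delta\Big).$$
*Its running time is polynomial in $m$ and in the time needed to run $L$ and to evaluate its queries and hypotheses.*

**Proof:** Let $\tau=\rho\min(\alpha,\epsilon)/4$. We first convert $L$ into an algorithm $L'$ whose queries name a function $v:X\to[-1,1]$ and ask for either $\mathbf E[v]$ or $r\,\mathbf E[fv]$, within $\tau$. Here $r\in[\rho,1]$ is fixed but unknown. This step follows Kearns's method of guessing the noise rate.

Write each query of $L$ as $\chi(x,y)=v_0(x)+yv_1(x)$, as in [10]. Given a guess $\hat r$, obtain answers $A_0$ for $\mathbf E[v_0]$ and $A_1$ for $r\,\mathbf E[fv_1]$, and return $A_0+A_1/\hat r$ to $L$. If $\hat r\ge\rho$ and $|\hat r-r|\le\tau$, this is accurate within $3\tau/\rho\le\alpha$.

Algorithm $L'$ runs $L$ for each guess $\hat r=\rho,\rho+\tau,\dots$ up to $1$, abandoning runs that exceed the resource bounds of $L$. For each resulting hypothesis $h$ it asks for $r\,\mathbf E[fh]=r(1-2\,error(h))$, and it outputs the hypothesis with the largest answer. The error of this hypothesis is at most $\epsilon+\tau/\rho\le2\epsilon$. By padding, we may assume that $L'$ always makes exactly $Q=O(q/\tau)$ queries.

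We now run $L'$ on the sample, whose labels are $y_i=s_if(x_i)$. We answer the two kinds of query by $\frac1m\sum_iv(x_i)$ and $\frac1m\sum_iy_iv(x_i)$ respectively, adding independent Laplace noise of scale $\sigma=\tau/\ln(4Q/\delta)$. Put $r=1-2\nu$. Then
$$\frac1m\sum_iy_iv(x_i)=r\,\mathbf E[fv]+Z,\qquad Z=\frac1m\sum_is_i\big(f(x_i)v(x_i)-\mathbf E[fv]\big).$$
For a query of the first kind, let $Z=\frac1m\sum_iv(x_i)-\mathbf E[v]$. Conditioning on the seed and applying Lemma 2, we find that every fixed query satisfies
$$\mathbf E[Z^2]\le\omega/m. \tag{2}$$

Fix the inputs and the seed. Let $P$ be the distribution of the transcript of $L'$. Let $P_r$ be its distribution when the term $Z$ is omitted from every answer. This ideal distribution is defined for all $r\in[-1,1]$, and depends on the sample only through $r$.

The Kullback–Leibler divergence between Laplace distributions of scale $\sigma$ whose centers differ by $z$ is $|z|/\sigma+e^{-|z|/\sigma}-1\le z^2/(2\sigma^2)$. Writing $Z_k$ for the error of the $k$th query, the chain rule gives
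$$KL(P_r\|P)\le\frac1{2\sigma^2}\sum_{k=1}^Q\mathbf E_{P_r}[Z_k^2].$$

To remove the dependence on $r$, choose a set $\Gamma$ of $O(Q/\sigma)$ points such that every $r\in[-1,1]$ is within $\sigma/Q$ of one of them. Such a change in $r$ changes the conditional density of each answer by a factor of at most $e^{1/Q}$. Hence $P_r\le e\sum_{r'\in\Gamma}P_{r'}$ as measures. Under each fixed $P_{r'}$ the queries are independent of the sample. We may therefore average over the inputs and the seed using (2), and obtain
$$\mathbf E[KL(P_r\|P)]\le\frac{e|\Gamma|Q\,\omega}{2\sigma^2m}. \tag{3}$$

Let $B$ be the event that $L'$ fails to output a hypothesis of error at most $2\epsilon$. If $\nu\le\eta$ then $r\ge\rho$, so $P_r(B)\le Qe^{-\tau/\sigma}=\delta/4$. Squared Hellinger distance is at most Kullback–Leibler divergence, so $(\sqrt{P(B)}-\sqrt{P_r(B)})^2\le KL(P_r\|P)$. It follows that $P(B)\le2P_r(B)+2KL(P_r\|P)$. By (3),
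$$\Pr[B\text{ and }\nu\le\eta]\le\frac\delta2+\frac{e|\Gamma|Q\,\omega}{\sigma^2m}.$$
This is at most $\delta$ once $m$ exceeds a constant times $\omega Q^2/(\sigma^3\delta)$. $\square$(Theorem 3)

The proof never changes $\mathcal D$, so it also applies to algorithms designed for particular distributions. It thus covers the statistical query algorithms for conjunctions, decision lists, and perceptrons on symmetric distributions discussed in [16]. For statistical query learning of general perceptrons, see [6].

## 5 A Lower Bound on Sample Size

One might expect the factor $1/\delta$ in Theorem 3 to be an artifact of using second moments. We show that it is not. The graph we use comes from the study of minimum rank over finite fields [19], and the adversary follows the associated linear index code [2].

**Theorem 4** *For all integers $k\ge7$ and $\ell\ge1$ there is a sight graph $G$ on $m=(2^k-1)2^{k-1}\ell$ indices, with $\omega(G)/m\le2^{2-k}$, that has the following property. If an algorithm $(\epsilon,\delta)$-learns a nontrivial class under $G$ at rate $1/3$, with $\epsilon<1/2$, then $m\ge\omega(G)/(16\delta)$.*

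**Proof:** Take $\ell$ indices for each pair $(u,v)\in\mathbb F_2^k\times\mathbb F_2^k$ with $u\cdot v=1$, and write $(u_i,v_i)$ for the pair of index $i$. Let $i$ see $j\ne i$ when $u_i\cdot v_j=1$.

Let $U$ and $V$ be the sets of first and second vectors occurring in some clique. Then $u\cdot v=1$ throughout $U\times V$. The matrix with entries $(-1)^{u\cdot v}$ has operator norm $2^{k/2}$, so $|U||V|\le\sqrt{2^k|U||V|}$. Hence $\omega\le2^k\ell\le2^{2-k}m$.

Let $f,g,a,b$ witness nontriviality, and let $\mathcal D$ be uniform on $\{a,b\}$. Let $z_j\in\mathbb F_2$ indicate that $x_j=b$, and put $\theta=\sum_jz_jv_j$. From the inputs that $i$ sees, the adversary can compute
$$\sum_{j\ne i}(u_i\cdot v_j)z_j=z_i+u_i\cdot\theta .$$
It flips label $i$ if this bit is $1$ and a fair coin assigned to $i$ shows heads.

The vector $\theta$ is zero with probability $2^{-k}$. In that event the labels of $a$ are correct and the labels of $b$ are fair coins, so the sample has the same distribution under $f$ and $g$. For one of these targets, $\theta=0$ and $error(h)\ge1/2$ hold together with probability at least $2^{-k-1}$.

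When $\theta=0$, the flipped indices are those with $z_i=1$ and heads. Unconditionally, these are independent events of probability $1/4$, so $\Pr[\theta=0\text{ and }\nu>1/3]\le e^{-m/72}$. Since $m\ge4^{k-1}$ and $k\ge7$,
$$\delta\ge2^{-k-1}-e^{-m/72}\ge2^{-k-2}\ge\omega/(16m).$$
$\square$(Theorem 4)

## 6 Handling Arbitrary Noise-Tolerant Algorithms

Some algorithms tolerate classification noise without being statistical query algorithms [8, 14]. We handle an arbitrary algorithm by giving it a small random subsample. The relevant quantity is
$$\Delta_N(G)=\sup\ \mathbf E\max_{k\le N}\Big|\frac1m\sum_is_i\phi_k(x_i)\Big| .$$
The supremum is over distributions $\mathcal D$, adversaries for $G$, and functions $\phi_1,\dots,\phi_N:X\to[-1,1]$ of mean zero under $\mathcal D$.

In this section and the next, $L$ is an algorithm that uses $t$ examples. It achieves error $\epsilon$ with probability $1-\delta$ under classification noise of any rate up to $\eta+\rho/4$, which is less than $1/2$. By padding, we assume that $t\ge32\rho^{-2}\ln(1/\delta)$. To *subsample for $L$* is to run it on $t$ of the $m$ examples, chosen uniformly with replacement.

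**Lemma 5** *Subsampling for $L$ $(\epsilon,\delta')$-learns under $G$ at rate $\eta$, where*
$$\delta'=3\delta+2t\,\Delta_{2^t}(G)+t^2/m .$$

**Proof:** Regard the subsample as $t$ pairs, each consisting of an input and a sign. We replace its inputs by fresh draws from $\mathcal D$, one at a time, keeping all the signs. We claim that each replacement changes the expectation of any $[0,1]$-valued function $T$ of the pairs by at most $2\Delta_{2^t}(G)+t/m$.

Consider one position. Condition on the indices chosen for the other positions, which form a set $S$. Condition also on $(x_j)_{j\in S}$ and on the fresh inputs already substituted. For each setting $\beta$ of the other $t-1$ signs, $T$ becomes a function $T_\beta(x,s)$ of the remaining pair. We may write
$$T_\beta(x,s)-\mathbf E_{x'\sim\mathcal D}[T_\beta(x',s)]=\phi_\beta(x)+s\psi_\beta(x),$$
where $\phi_\beta$ and $\psi_\beta$ have mean zero and values in $[-1,1]$. The change in expectation is at most
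$$\mathbf E\max_\beta\Big|\frac1m\sum_i\big(\phi_\beta(x_i)+s_i\psi_\beta(x_i)\big)\Big| .$$

In this sum, redraw the inputs indexed by $S$, while the adversary continues to use their conditioned values. This changes at most $t$ terms, each by at most $1$. We now have $m$ independent inputs and an adversary for $G$. The $\psi$ terms contribute at most $\Delta_{2^t}(G)$. So do the $\phi$ terms, since constant signs also form an adversary. This proves the claim.

Now let $T$ be the probability that $L$ fails on the given pairs, multiplied by the indicator that at most a fraction $\eta+\rho/8$ of their signs are $-1$. By Hoeffding's inequality, the probability that $L$ fails and $\nu\le\eta$ is at most $\mathbf E[T]+e^{-t\rho^2/32}\le\mathbf E[T]+\delta$.

After all $t$ replacements, and conditioned on the original inputs and the seed, the subsample has exactly the classification noise distribution of rate $\nu$. If $\nu\le\eta+\rho/4$, then $L$ fails with probability at most $\delta$. Otherwise the indicator is $1$ with probability at most $\delta$. The lemma follows. $\square$(Lemma 5)

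### 6.1 The Tolerable Noise Rate

Bounding a maximum by the square root of the sum of squares, Lemma 2 gives
$$\Delta_N(G)\le\sqrt{N\omega(G)/m}. \tag{4}$$
So whenever $\omega=o(m)$, a subsample of fixed size becomes indistinguishable from one with classification noise. Together with Theorem 1, this locates the barrier to learning exactly.

Let $(G_m)$ be a sequence of sight graphs, where $G_m$ has $m$ indices. Let $c_K(G_m)$ be the largest fraction of the indices that $K$ cliques can cover, and define
$$\kappa=\lim_{K\to\infty}\ \limsup_{m\to\infty}\ c_K(G_m).$$
Call a rate $\eta<1/2$ *tolerable* if for all $\epsilon,\delta>0$ and all sufficiently large $m$, some algorithm that is given $G_m$ $(\epsilon,\delta)$-learns $\mathcal F$ under $G_m$ at rate $\eta$.

**Theorem 6** *Let $\mathcal F$ be a nontrivial class of finite Vapnik–Chervonenkis dimension. Every rate $\eta<(1-\kappa)/2$ is tolerable, and no rate $\eta>(1-\kappa)/2$ is tolerable.*

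**Proof:** Suppose that $\eta>(1-\kappa)/2$. Then there are $K$ and $\zeta>0$ such that $(1-c_K(G_m))/2+3\zeta\le\eta$ for infinitely many $m$. For these $m$, Theorem 1 bounds $\delta$ away from zero.

Suppose instead that $\eta<(1-\kappa)/2$. Choose $\kappa'\in(\kappa,1)$ with $\eta'=\eta/(1-\kappa')<1/2$. Classes of finite dimension can be learned with classification noise from a bounded number of examples [1, 17]. Fix such an algorithm $L$, and its sample size $t$, with $\eta'$ in place of $\eta$.

Given $K$, repeatedly discard a clique of more than $m/K$ indices until none is left. Fewer than $K$ cliques are discarded, so for large $m$ there remain $m'\ge(1-\kappa')m$ indices. We may regard the discarded inputs as part of the seed. The remaining graph has clique number at most $m/K$, and if $\nu\le\eta$ then at most a fraction $\eta'$ of its labels are flipped.

By Lemma 5 and (4), subsampling from the remaining indices fails with probability at most
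$$3\delta+2t\sqrt{\frac{2^t}{K(1-\kappa')}}+\frac{t^2}{m'} .$$
This is at most $4\delta$ when $K$, and then $m$, are large enough. $\square$(Theorem 6)

### 6.2 Online Adversaries

An adversary has *lookahead $\ell$* if each $i$ sees all $j\le i+\ell$ other than $i$ itself. Lookahead $0$ is the variable noise rate model with each rate chosen from the history so far.

**Theorem 7** *There is a constant $C$ such that subsampling for $L$ $(\epsilon,4\delta)$-learns at rate $\eta$ against lookahead $\ell$ whenever $m\ge C(\ell+1)t^3/\delta^2$.*

**Proof:** Split the indices into residue classes modulo $\ell+1$. Within a class, each index sees only earlier ones. Condition on the seed and on the inputs outside the class. The terms $s_i\phi_k(x_i)$ of the class are then martingale differences bounded by $1$.

By the Azuma–Hoeffding bound on moment generating functions, the expected maximum over $k\le N$ of the absolute sum is at most $\sqrt{2m_0\ln2N}$ for a class of size $m_0$. Summing over the classes and applying Cauchy–Schwarz gives
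$$\Delta_N(G)\le\sqrt{2(\ell+1)\ln(2N)/m}.$$
Now apply Lemma 5. $\square$(Theorem 7)

Classification noise is itself such an adversary. Hence efficient learning against polynomial lookahead is equivalent to efficient learning with classification noise.

## 7 Adversaries That See Almost Everything

We now obtain polynomial overhead without assuming any order in time. Let $J$ be the $m\times m$ matrix with all entries $1/m$.

**Definition 3** *(Expanding Blind Spots)* Let $0<\lambda\le1$. A sight graph has *$\lambda$-expanding blind spots* if there is a doubly stochastic matrix $A$ with zero diagonal such that $A_{ij}=0$ whenever $j$ sees $i$, and $\|A-J\|\le\lambda$ in operator norm.

For example, let each index see all the others except its neighbors in a non-bipartite $d$-regular Ramanujan graph [18]. Then we may take $\lambda=2/\sqrt d$ for $d\ge4$.

The graphs of Theorem 4 are another example. Their hidden pairs follow the incidence of points and hyperplanes over $\mathbb F_2$, which gives $\lambda=O(2^{-k/2})$. In those graphs a single test has a constant deviation with probability $2^{-k}$. A union bound therefore cannot give the dependence on $\log N$ that we need.

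Our plan is to show that the examples blind to $x_i$ already reveal which tests correlate with the noise. A test selected from those examples is independent of $x_i$, so it cannot correlate with the noise at $i$. The first step is the following lemma, which holds even for signs that see every input. Its proof replaces each sample point by a bounded density, in the spirit of dense model theorems [20].

**Lemma 8** *Let $A$ be doubly stochastic, let $B=A-J$, and suppose $\|B\|\le\lambda$ with $0<\lambda\le1$. Let $\phi_1,\dots,\phi_N:X\to[-1,1]$. For any random vector $w\in\{-1,0,1\}^m$, depending arbitrarily on the inputs,*
$$\mathbf E\Big[\frac1m\sum_i\max_{k\le N}\Big|\sum_jB_{ij}w_j\phi_k(x_j)\Big|\Big]\le\sqrt\lambda\,\big(20+\sqrt{2\ln2N}\big).$$

**Proof:** For $0<\gamma\le1$, let $\Phi(\gamma)$ be the supremum of the left side over all $w$ whose expected number of nonzero entries is at most $\gamma m$. Each column of $B$ has absolute sum at most $2$, so $\Phi(\gamma)\le2\gamma$. We will prove that
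$$\Phi(\gamma)\le\Phi(\gamma/2)+9\lambda/\gamma+\lambda\sqrt{2\ln2N}. \tag{5}$$

Fix such a $w$. By subadditivity and concavity, its entropy in nats satisfies $H(w)\le\gamma m\ln(2e/\gamma)$. Reveal $w$ first, and then $x_1,x_2,\dots$ in order. Let $p_j$ be the conditional density of $x_j$ with respect to $\mathcal D$, given $w$ and $x_1,\dots,x_{j-1}$. It exists because $w$ takes finitely many values. Since the inputs are independent, the chain rule gives
$$\sum_j\mathbf E\int(p_j\ln p_j-p_j+1)\,d\mathcal D=I(w;x_1,\dots,x_m)\le\gamma m\ln(2e/\gamma).$$

Let $M=e(2e/\gamma)^2$. The integrand is nonnegative, and where $p_j>M$ it is at least $p_j(\ln M-1)=2p_j\ln(2e/\gamma)$. Hence
$$\sum_j\Pr[p_j(x_j)>M]\le\gamma m/2 .$$
Put $w'_j=w_j\mathbf 1[p_j(x_j)>M]$. The vector $w'$ contributes at most $\Phi(\gamma/2)$, and it remains to treat $w-w'$.

Define the function $g_j=w_j\,p_j\mathbf 1[p_j\le M]$, which is determined before $x_j$ is revealed. We may write
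$$(w_j-w_j')\phi_k(x_j)=\int g_j\phi_k\,d\mathcal D+R_{jk}.$$
For each $k$, the $R_{jk}$ are martingale differences, each conditionally confined to an interval of length $2$. Every row of $B$ has Euclidean norm at most $\lambda$. The Azuma–Hoeffding bound therefore gives, for each $i$,
$$\mathbf E\max_k\Big|\sum_jB_{ij}R_{jk}\Big|\le\lambda\sqrt{2\ln2N}.$$

For the integrals we use norms in $L^2(\mathcal D)$, where $\|\phi_k\|\le1$ and $\|g_j\|^2\le M$. Thus
$$\frac1m\sum_i\max_k\Big|\int\sum_jB_{ij}g_j\,\phi_k\,d\mathcal D\Big|\le\Big(\frac1m\sum_i\Big\|\sum_jB_{ij}g_j\Big\|^2\Big)^{1/2}\le\lambda\sqrt M\le\frac{9\lambda}\gamma .$$
This proves (5).

Let $n\ge0$ be the least integer with $2^{-n}\le\sqrt\lambda$. Applying (5) $n$ times gives
$$\Phi(1)\le2^{1-n}+9\lambda2^n+n\lambda\sqrt{2\ln2N}.$$
Since $2^n\le2/\sqrt\lambda$ and $n\le1/\sqrt\lambda$, the lemma follows. $\square$(Lemma 8)

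**Theorem 9** *If $G$ has $\lambda$-expanding blind spots, then*
$$\Delta_N(G)=O\big(\lambda^{1/4}(\ln2N)^{3/4}\big).$$
*Consequently there is a constant $c>0$ such that subsampling for $L$ $(\epsilon,4\delta)$-learns under $G$ at rate $\eta$ whenever $\lambda\le c\,\delta^4/t^7$.*

**Proof:** Add the negation of each $\phi_k$ to the list, so that there are $2N$ tests and absolute values can be dropped. Define vectors $a$ and $a^{(i)}$ by
$$a_k=\frac1m\sum_js_j\phi_k(x_j),\qquad a^{(i)}_k=\sum_jA_{ij}s_j\phi_k(x_j).$$
Let $\xi$ be the bound of Lemma 8, so that $\mathbf E[\frac1m\sum_i\|a^{(i)}-a\|_\infty]\le\xi$.

For $\beta>0$, let $\pi(a)$ be the probability vector with $\pi_k(a)$ proportional to $e^{\beta a_k}$. We use two standard properties of exponential weights:
$$\sum_k\pi_k(a)a_k\ge\max_ka_k-\frac{\ln2N}\beta,\qquad\|\pi(a)-\pi(a')\|_1\le2\beta\|a-a'\|_\infty .$$
The first holds because $\pi(a)$ has entropy at most $\ln2N$. The second follows by differentiating along the segment from $a$ to $a'$.

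By Definition 3, the vector $a^{(i)}$ does not depend on $x_i$. Neither does $s_i$. Since every test has mean zero,
$$\mathbf E\Big[s_i\sum_k\pi_k(a^{(i)})\phi_k(x_i)\Big]=0 .$$
Average this identity over $i$ and replace each $\pi(a^{(i)})$ by $\pi(a)$. The replacement costs at most $2\beta\xi$, so $\mathbf E[\sum_k\pi_k(a)a_k]\le2\beta\xi$. Hence
$$\mathbf E\max_ka_k\le2\beta\xi+\frac{\ln2N}{\beta}.$$
The best choice of $\beta$ gives $2\sqrt{2\xi\ln2N}$, which is the stated bound.

For the last assertion, note that the diagonal entries of $A-J$ equal $-1/m$, so $1/m\le\lambda$. Lemma 5 then bounds the failure probability by $3\delta+O(t^{7/4}\lambda^{1/4})+t^2\lambda$. $\square$(Theorem 9)

With Ramanujan blind spots, it is thus enough to hide $poly(t/\delta)$ inputs from each decision, independently of $m$ and of $X$. Every class that is efficiently learnable with classification noise remains efficiently learnable against such adversaries.

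The number of hidden inputs cannot be an absolute constant. If the hidden pairs form an undirected graph of maximum degree $d$, a greedy coloring of that graph covers $G$ by $d+1$ cliques, and Theorem 1 applies.

## 8 Open Problems

The main question left open is whether $m/\omega(G)\ge poly(t/\delta)$ suffices for every noise-tolerant algorithm and every sight graph. By Lemma 5, this would follow from a bound on $\Delta_N(G)$ of the form $(\ln 2N)^{O(1)}(\omega/m)^{\Omega(1)}$. We do not know such a bound even for all tournaments.

The graphs of Theorem 4 have large cliques. Can the dependence on $1/\delta$ be made polylogarithmic when $\omega=1$? Finally, the sight graph here is fixed before the inputs are drawn. It would be interesting to find the analogue of the clique number when each decision chooses adaptively which other inputs to inspect.

## References

[1] D. Angluin and P. Laird. Learning from noisy examples. *Machine Learning*, 2(4):343–370, 1988.

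[2] Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol. Index coding with side information. *IEEE Transactions on Information Theory*, 57(3), 2011.

[3] G. Blanc. Robust learning with optimal error. arXiv:2604.02555, 2026.

[4] G. Blanc, J. Lange, A. Malik, and L.-Y. Tan. On the power of adaptivity in statistical adversaries. In *Conference on Learning Theory*, 2022.

[5] G. Blanc and G. Valiant. Adaptive and oblivious statistical adversaries are equivalent. In *ACM Symposium on Theory of Computing*, 2025.

[6] A. Blum, A. Frieze, R. Kannan, and S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 22, 1998.

[7] A. Blum, A. Kalai, and J. Langford. Beating the hold-out: bounds for K-fold and progressive cross-validation. In *Conference on Computational Learning Theory*, 1999.

[8] A. Blum, A. Kalai, and H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *Journal of the ACM*, 50(4), 2003.

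[9] N. Bshouty, N. Eiron, and E. Kushilevitz. PAC learning with nasty noise. *Theoretical Computer Science*, 288(2), 2002.

[10] N. Bshouty and V. Feldman. On using extended statistical queries to avoid membership queries. *Journal of Machine Learning Research*, 2, 2002.

[11] S. Butler, M. Hajiaghayi, R. Kleinberg, and T. Leighton. Hat guessing games. *SIAM Journal on Discrete Mathematics*, 22(2), 2008.

[12] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Preserving statistical validity in adaptive data analysis. In *ACM Symposium on Theory of Computing*, 2015.

[13] B. Efron and C. Stein. The jackknife estimate of variance. *Annals of Statistics*, 9(3), 1981.

[14] V. Feldman. A general characterization of the statistical query complexity. In *Conference on Learning Theory*, 2017.

[15] S. Janson. Large deviations for sums of partly dependent random variables. *Random Structures and Algorithms*, 24(3), 2004.

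[16] M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45(6):983–1006, 1998.

[17] P. Laird. *Learning from Good and Bad Data*. Kluwer, 1988.

[18] A. Lubotzky, R. Phillips, and P. Sarnak. Ramanujan graphs. *Combinatorica*, 8(3), 1988.

[19] R. Peeters. Orthogonal representations over finite fields and the chromatic number of graphs. *Combinatorica*, 16(3), 1996.

[20] O. Reingold, L. Trevisan, M. Tulsiani, and S. Vadhan. Dense subsets of pseudorandom sets. In *IEEE Symposium on Foundations of Computer Science*, 2008.
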